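# ε-Entropy and linear approximation of smooth functions in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $1\le p<\infty$ and a smoothness $\alpha>0$. For $\varepsilon\le\varepsilon_0$ the ε-entropy of the Lipschitz class of order $\alpha$ in $L^p(\mathbb I^d)$ is shown to lie between $(c\varepsilon^{-1/\alpha})^d$ and $(C\varepsilon^{-1/\alpha})^d$, with $c,C,\varepsilon_0$ independent of $d$. A similar result holds on $\mathbb R^d$ under a power tail condition. Linear methods match this bound only for $p=2$: uniformly in $n$ and $d$, the linear widths of the periodic class are of order $\min(1,d^{\alpha\theta/\pi}n^{-\alpha/d})$, where $\theta=\arcsin|1-2/p|$. For periodic densities in the class with $p=1$, the minimax $L^1$ risk is of order $n^{-\alpha/(2\alpha+d)}$, and that of linear estimators is of order $\min(1,d^{\alpha/2}n^{-\alpha/(2\alpha+d)})$.

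*Mathematics Subject Classification*: 41A46, 41A63, 42B15, 62G07.

## 1. Introduction

We begin with the two quantities to be compared. Let $K$ be a subset of a normed space $X$. Its *ε-entropy* $\mathcal H_\varepsilon(K)$ is the natural logarithm of the least number of sets of diameter at most $2\varepsilon$ which cover $K$ ([11]). Its *linear width* is
$$\lambda_n(K)=\inf_T\sup_{f\in K}\|f-Tf\|,$$
where $T:\operatorname{span}K\to X$ runs over the linear maps of rank at most $n$.

Let $\mathbb I=[0,1]$, $\mathbb T=\mathbb R/\mathbb Z$, and let $|u|$ be the Euclidean norm. For a function on $\mathbb I^d$, $\mathbb T^d$ or $\mathbb R^d$ put
$$\omega_{m,p}(f,t)=\sup_{|u|\le t}\|\Delta_u^mf\|_p,$$
where $\Delta_u^m$ is the $m$th difference with step $u$. On $\mathbb I^d$ the norm is taken over the points at which the difference is defined. Allowing only $u$ parallel to the $i$th axis gives the *partial modulus* $\omega^{(i)}_{m,p}$.

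Fix $1\le p<\infty$, $m\in\mathbb N$, $0<\alpha<m$ and $\gamma>0$. We consider four classes of real functions, all with $\|f\|_p\le1$:

- $A_d\subset L^p(\mathbb I^d)$ is defined by $\omega_{m,p}(f,t)\le t^\alpha$ for $0<t\le1/m$.
- $A_d^*\subset L^p(\mathbb I^d)$ is defined by the same condition on the $d$ partial moduli only.
- $\widetilde A_d\subset L^p(\mathbb T^d)$ is defined by $\omega_{m,p}(f,t)\le t^\alpha$ for $t>0$.
- $U_d\subset L^p(\mathbb R^d)$ is defined by $\omega_{m,p}(f,t)\le t^\alpha$ for $t>0$ and $\|f\|_{L^p(\mathbb R^d\setminus[-\lambda,\lambda]^d)}\le\lambda^{-\gamma}$ for $\lambda>0$.

Thus $\widetilde A_d\subset A_d\subset A_d^*$.

Kamont [9] proved that for each fixed $d$ the entropy of $U_d$ is of order $\varepsilon^{-d(1/\alpha+1/\gamma)}$. She derived the upper bound from the classical order $\varepsilon^{-d/\alpha}$ for $A_d$, and applied both estimates to density estimation. For fixed $d$, linear methods such as spline projections and kernel estimators attain the optimal orders on the cube.

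These orders do not tell us how many bits, coefficients or observations a given accuracy requires, because the constants may contain factors like $d^{d/2}$. We determine the dependence on $d$. It turns out that linear methods then cease to be optimal, by a power of $d$ governed by the angle
$$\theta=\arcsin|1-2/p|\in[0,\pi/2].\tag{1.1}$$

Throughout, $c,C,\varepsilon_0$ and the constants implicit in $\asymp$ are positive and may depend on $p,m,\alpha,\gamma$, **but not on $d$, $n$ or $\varepsilon$**.

**THEOREM 1.2.** *Let $K$ be any of $\widetilde A_d$, $A_d$, $A_d^*$. For all $d\in\mathbb N$ and $0<\varepsilon\le\varepsilon_0$,*
$$\mathcal H_\varepsilon(K)^{1/d}\asymp\varepsilon^{-1/\alpha},\qquad \mathcal H_\varepsilon(U_d)^{1/d}\asymp\varepsilon^{-1/\alpha-1/\gamma}.$$

**THEOREM 1.3.** *For all $d,n\in\mathbb N$, the linear widths in $L^p(\mathbb T^d)$ satisfy*
$$\lambda_n(\widetilde A_d)\asymp\min\big(1,\ d^{\alpha\theta/\pi}\,n^{-\alpha/d}\big).$$

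Hence, for a fixed small error, $e^{O(d)}$ bits describe any function of the class, while a linear method needs rank $d^{\theta d/\pi}e^{O(d)}$. The first factor equals $d^{d/2}$ for $p=1$ and $d^{d/6}$ for $p=4$. It disappears only for $p=2$.

For $p=1$ let $\mathcal F_d$ and $\widetilde{\mathcal F}_d$ be the sets of probability densities in $A_d$ and $\widetilde A_d$. Given independent observations $X_1,\dots,X_n$ with density $f$, the minimax risk is
$$\mathcal R_{\mathcal F}(n)=\inf_{\hat f}\sup_{f\in\mathcal F}E_f\|\hat f-f\|_1 .$$
We write $\mathcal R^{\rm lin}_{\mathcal F}(n)$ when only *linear* estimators $\hat f(x)=n^{-1}\sum_iK_i(X_i,x)$, with $K_i\in L^1(\mathbb I^d\times\mathbb I^d)$, are allowed. These include kernel, histogram, spline and orthogonal series estimators with nonrandom parameters.

**THEOREM 1.4.** *For all $d,n\in\mathbb N$,*
$$\mathcal R_{\mathcal F_d}(n)\asymp\mathcal R_{\widetilde{\mathcal F}_d}(n)\asymp n^{-\alpha/(2\alpha+d)},\qquad 
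\mathcal R^{\rm lin}_{\widetilde{\mathcal F}_d}(n)\asymp\min\big(1,\ d^{\alpha/2}n^{-\alpha/(2\alpha+d)}\big).$$

So a fixed small risk is attainable from $e^{O(d)}$ observations, but every linear estimator needs at least $d^{d/2}e^{-O(d)}$ of them.

By inclusion, the lower bounds for linear methods hold for $A_d$ and $\mathcal F_d$ too. The matching upper bounds are proved only for the periodic classes. We do not determine the Kolmogorov widths for $p\ne2$, and we make no claim about computational cost.

The sharp results on dimension dependence that I know concern $p=2$ and $p=\infty$. Kühn, Sickel and Ullrich [13] treated Hilbertian Sobolev spaces, where the widths are eigenvalues. Krieg [12] treated uniform recovery of $C^r$ functions, where a factor $d^{d/2}$ is present for nonlinear algorithms as well. Bizeul and Klartag [2] estimated the $L^2$ entropy of pointwise Lipschitz functions under log-concave measures. In density estimation, De, Long and Servedio [4] studied classes given by an $L^1$ modulus and a tail bound, with constants depending on $d$. McDonald [16] allowed $d$ to grow for a differently normalized class, and found kernel estimators to be rate optimal there.

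Several ideas below come from elsewhere. The Mazur map was used by Matoušek [15] to transfer Poincaré inequalities from $L^2$ to $L^p$. The $L^2$ step of Lemma 2.1 adapts the bound on Fourier tails by total influence ([18], Chapter 3). Product densities whose response to shifts does not depend on $d$ occur in [10]. The angle (1.1) is known from the complex heat semigroup [19] and from the theory of spectral multipliers [3], [8]. Harmonic measure and conformal maps are combined with semigroup bounds in [17] and [7].

The upper bound in Theorem 1.3 uses the following special case of a theorem of Liskevich and Perelmuter [14].

**THEOREM 1.5.** *If $1<p<\infty$ and $|\arg z|\le\pi/2-\theta$, then the heat operator $e^{z\Delta}$ is a contraction on complex $L^p(\mathbb T^d)$.*

We write $p'$ for the conjugate exponent and $\Sigma=\{re^{i\phi}:r\ge0,\ |\phi|\le\theta\}$. The norm whose unit ball is $\widetilde A_d$ is denoted by $\|\cdot\|_*$. For smooth $f$ on $\mathbb R^d$ or $\mathbb T^d$ let
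$$N_\delta(f)=\|f\|_p+\delta^m\sup_{|u|=1}\|\partial_u^mf\|_p .$$
Considering $t\le\delta$ and $t>\delta$ separately, we obtain
$$\omega_{m,p}(f,t)\le2^m(t/\delta)^\alpha N_\delta(f).\tag{1.6}$$
In particular, $\|f\|_*\le2^m\delta^{-\alpha}N_\delta(f)$ on $\mathbb T^d$ when $\delta\le1$.

## 2. The ε-entropy of $A_d$

We first show how to halve the radius of a covering. Since only a fixed relative accuracy is needed, the problem can be moved to $L^2$ by a nonlinear map. For $0<h\le1$ and $\beta,M>0$ define
$$B(h)=\{f\in L^p(\mathbb I^d):\|f\|_p\le1,\ \omega^{(i)}_{1,p}(f,t)\le M(t/h)^\beta\ \text{ for }0<t\le1,\ i\le d\}.$$

**LEMMA 2.1.** *The set $B(h)$ can be covered by at most $\exp((C/h)^d)$ sets of diameter at most $1/2$, where $C$ depends only on $p,\beta,M$.*

*Proof.* On any measure space the Mazur map $\mathcal Mf=|f|^{p/2}\operatorname{sgn}f$ is a bijection between the unit balls of $L^p$ and $L^2$. Both $\mathcal M$ and its inverse are Hölder of order $\nu=\min(p/2,2/p)$, with constants depending only on $p$ ([1], Section 9.1). Apply this to $f$ and its translate, on their common domain. For $f\in B(h)$ and $F=\mathcal Mf$ we get
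$$\|F\|_2\le1,\qquad\omega^{(i)}_{1,2}(F,t)\le C(t/h)^{\beta\nu}.$$
Choose $\eta=\eta(p)\in(0,1)$ so that $\mathcal M^{-1}$ maps subsets of the unit ball of diameter at most $4\eta$ to sets of diameter at most $1/2$.

Let $E^{(i)}_j$ denote averaging in the $i$th variable over dyadic intervals of length $2^{-j}$. Writing the variance on each interval as a double integral gives
$$\|F-E_j^{(i)}F\|_2\le\omega^{(i)}_{1,2}(F,2^{-j}).$$
Take $J\ge0$ with $h/2<2^{-J}\le h$. Put $P_0^{(i)}=E_J^{(i)}$ and $P_l^{(i)}=E^{(i)}_{J+l}-E^{(i)}_{J+l-1}$ for $l\ge1$. The operators $P_{\mathbf l}=\prod_iP^{(i)}_{l_i}$ are mutually orthogonal projections which sum to the identity. With $|\mathbf l|=l_1+\dots+l_d$,
$$\sum_{\mathbf l}|\mathbf l|\,\|P_{\mathbf l}F\|_2^2=\sum_{i=1}^d\sum_{l\ge0}\|F-E^{(i)}_{J+l}F\|_2^2\le Cd .$$

Consequently, for an integer $k$ independent of $d$ and $h$, the function $F$ lies within $\eta$ of the unit ball of the range of $\sum_{|\mathbf l|\le kd}P_{\mathbf l}$. The dimension $D$ of this range satisfies
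$$D\le\binom{kd+d}{d}2^{Jd+kd}\le(C/h)^d .$$
Its unit ball has an $\eta$-net with at most $(3/\eta)^D$ points. So $\mathcal MB(h)$ is covered by that many balls of radius $2\eta$. Their preimages form the required covering. ∎

We shall use Marchaud's inequality ([5], Chapter 2, Theorem 8.1): for $m\ge2$ and $0<t\le1/m$,
$$\omega^{(i)}_{1,p}(f,t)\le C_m\,t\Big(\|f\|_p+\int_t^{1/m}\omega^{(i)}_{m,p}(f,s)\frac{ds}{s^2}\Big).\tag{2.2}$$
Its one-variable proof uses only identities between differences and the triangle inequality. It therefore applies to functions of $x_i$ with values in $L^p(\mathbb I^{d-1})$, with a constant independent of $d$.

**COROLLARY 2.3.** *For $0<\varepsilon\le1$ we have $\mathcal H_\varepsilon(A_d^*)\le(C\varepsilon^{-1/\alpha})^d$.*

*Proof.* Let $n_k$ be the least number of balls of radius $2^{-k}$, centred in $A_d^*$, which cover $A_d^*$. Then $n_0=1$.

Suppose $f,g\in A_d^*$ and $\|f-g\|_p\le2^{-k}$. Put $r=2^k(f-g)$, $h=2^{-k/\alpha}$ and $\beta=\min(\alpha,1/2)$. Then
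$$\omega^{(i)}_{m,p}(r,s)\le\min\big(2^m,2(s/h)^\alpha\big)\le2^m(s/h)^\beta.$$
By (2.2), or directly if $m=1$, we have $r\in B(h)$ with $M$ independent of $d$ and $k$. Lemma 2.1 now gives
$$\ln n_{k+1}\le\ln n_k+(C2^{k/\alpha})^d.$$
Sum these inequalities up to the first $k$ with $2^{-k}\le\varepsilon$. ∎

All our lower bounds rest on an estimate for directional derivatives of products. Let $\Gamma$ be the group generated by the sign changes and the cyclic shift of the coordinates of $\mathbb R^d$. It has $d2^d$ elements. Put $q=2pm$.

**LEMMA 2.4.** *Suppose that $f(x)=\exp\sum_i\ell_i(x_i)$ near a point $x$, with smooth complex functions $\ell_i$. For $|u|=1$ and $\Lambda>0$,*
$$\frac1{\#\Gamma}\sum_{\sigma\in\Gamma}|\partial^m_{\sigma u}f(x)|^p\le C\Lambda^{pm}|f(x)|^p\Big(1+\frac1d\sum_{i=1}^d\sum_{j=1}^m\big|\Lambda^{-j}\ell_i^{(j)}(x_i)\big|^q\Big).$$

*Proof.* Put $s_j(u)=\sum_iu_i^j\ell_i^{(j)}(x_i)$. By Faà di Bruno's formula, $\partial_u^mf/f$ is a fixed linear combination of the products $\prod_js_j^{k_j}$ with $\sum_jjk_j=m$. Hence
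$$|\partial_u^mf|^p\le C\Lambda^{pm}|f|^p\Big(1+\sum_j|\Lambda^{-j}s_j(u)|^q\Big).$$
For $j\ge2$, Jensen's inequality gives $|s_j(u)|^q\le\sum_iu_i^2|\ell_i^{(j)}|^q$. For $j=1$, Khinchin's inequality gives the same bound, up to a constant, after averaging over signs. Averaging over cyclic shifts then replaces each $u_i^2$ by $1/d$. ∎

Let $v$ be the probability density proportional to $\exp(-1/(1-64t^2))$ on $|t|<1/8$ and zero elsewhere. Put $V(x)=\prod_iv(x_i)$. Every derivative of $\ln v$ has finite moments of all orders with respect to $v$. The smooth function $\varphi=V^{1/p}$ is $\Gamma$-invariant, so Lemma 2.4 yields $N_1(\varphi)\le C$.

Divide a cube into $N=k^d$ cubes of side $h$ with centres $z_j$. Set
$$\varphi_j(x)=h^{-d/p}\varphi\big((x-z_j)/h\big),\qquad f_s=aN^{-1/p}\sum_js_j\varphi_j,\quad s\in\{0,1\}^N,\ a>0.$$
The supports of the $\varphi_j$ are disjoint, so $N_h(f_s)\le Ca$. By (1.6) there is $C_1\ge1$ such that
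$$\|f_s\|_p\le a,\qquad\omega_{m,p}(f_s,t)\le C_1a(t/h)^\alpha.\tag{2.5}$$
This holds on $\mathbb R^d$, and also on $\mathbb T^d$ if the cube is $\mathbb I^d$.

**LEMMA 2.6.** *If $a=8\varepsilon$, the set of all $f_s$ has ε-entropy at least $k^d/8$. In particular, $\mathcal H_\varepsilon(\widetilde A_d)\ge(c\varepsilon^{-1/\alpha})^d$ for $\varepsilon\le\varepsilon_0$.*

*Proof.* By Hoeffding's inequality, a Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ points. So there are at least $e^{N/8}$ vectors $s$, any two differing in more than $N/4$ places. The corresponding functions are more than $a/4=2\varepsilon$ apart.

For the second assertion take the cube $\mathbb I^d$ and $k=\lfloor(8C_1\varepsilon)^{-1/\alpha}\rfloor$. By (2.5), all $f_s$ belong to $\widetilde A_d$. ∎

Corollary 2.3 and Lemma 2.6 prove the first part of Theorem 1.2.

## 3. The ε-entropy of $U_d$

The passage from the cube to $\mathbb R^d$ in the upper bound is that of [9], Lemma 3.2.

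**LEMMA 3.1.** *For $0<\varepsilon\le\varepsilon_0$,*
$$(c\varepsilon^{-1/\alpha-1/\gamma})^d\le\mathcal H_\varepsilon(U_d)\le(C\varepsilon^{-1/\alpha-1/\gamma})^d.$$

*Proof.* Let $\lambda=(2/\varepsilon)^{1/\gamma}\ge1$. Outside $[-\lambda,\lambda]^d$, any two members of $U_d$ differ by at most $\varepsilon$ in norm. The natural isometry of $L^p([-\lambda,\lambda]^d)$ onto $L^p(\mathbb I^d)$ sends their restrictions into $(2\lambda)^\alpha A_d$. By Corollary 2.3,
$$\mathcal H_\varepsilon(U_d)\le\mathcal H_{\varepsilon(2\lambda)^{-\alpha}/2}(A_d)\le(C\lambda\varepsilon^{-1/\alpha})^d.$$

For the lower bound let $a=8\varepsilon$ and $\mu=a^{-1/\gamma}$. Construct the functions $f_s$ on $[-\mu,\mu]^d$ with $k=\lfloor2\mu(C_1a)^{-1/\alpha}\rfloor$. By (2.5) they satisfy the norm and smoothness conditions. Their norm outside $[-\lambda,\lambda]^d$ is zero for $\lambda\ge\mu$, and at most $a\le\lambda^{-\gamma}$ for $\lambda<\mu$. Thus $f_s\in U_d$, and Lemma 2.6 applies. ∎

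This completes the proof of Theorem 1.2.

## 4. The linear widths of $\widetilde A_d$

The exponent in Theorem 1.3 comes from complex analysis. A nonzero bounded holomorphic function on the sector $\Sigma$ can decay along the positive axis like $\exp(-\lambda^{\pi/(2\theta)})$, and not essentially faster. To truncate a multiplier in dimension $d$, we need it to have fallen to about $e^{-d}$. This happens at $\lambda\asymp d^{2\theta/\pi}$, and $\lambda$ is the square of a frequency. Lemmas 4.2 and 4.6 give the two corresponding estimates.

For $0<\delta\le1$ let $L=-(\delta^2/d)\Delta$. Its symbol at $k\in\mathbb Z^d$ is $|y|^2$, where $y=2\pi\delta k/\sqrt d$. Comparing volumes shows that for $R\ge1$ at most $(CR/\delta)^d$ frequencies satisfy $|y|\le R$. Define
$$S_t=\sum_{j=1}^m(-1)^{j+1}\binom mje^{-j^2tL},\qquad t>0 .$$
Then $f-S_tf=(-1)^mE\Delta_Y^mf$, where $Y$ is a centred Gaussian vector with covariance $(2t\delta^2/d)I$. Therefore
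$$\|f-S_tf\|_p\le Ct^{\alpha/2}\delta^\alpha\|f\|_*.\tag{4.1}$$

**LEMMA 4.2.** *For $0<\delta\le1$ there is a convolution operator $T$ with real kernel and rank at most $(Cd^{\theta/\pi}/\delta)^d$ such that $\|f-Tf\|_p\le C\delta^\alpha\|f\|_*$. For $p=1$ its symbol is bounded by $2^m$.*

*Proof.* If $p=2$, the symbol of $I-S_1$ is at least $1/2$ for $|y|^2\ge m+1$. By (4.1), the orthogonal projection onto the other frequencies has the required properties.

If $p=1$, put $N=\lceil\sqrt d/\delta\rceil$. Let $Y$ have independent coordinates in $[-1/2,1/2]$, each with the Jackson density proportional to $(\sin\pi Nt/\sin\pi t)^{2m+2}$. Then $E|Y|^{2m}\le d^mEY_1^{2m}\le C\delta^{2m}$. Set
$$Tf(x)=\sum_{j=1}^m(-1)^{j+1}\binom mjEf(x+jY).$$
The error is at most $E|Y|^\alpha\|f\|_*$. The symbol is bounded by $2^m$ and vanishes unless $\max_i|k_i|\le(m+1)N$. This settles the case $p=1$.

From now on $0<\theta<\pi/2$. Operator identities are understood on trigonometric polynomials and extended by density.

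*Step 1: a functional calculus.* Let $\Omega=-\frac12+\Sigma$. For $\zeta=-\frac12+re^{\pm i\theta}\in\partial\Omega$ and $z=e^{\pm i(\pi/2-\theta)}$ we have
$$(L-\zeta)^{-1}=z\int_0^\infty e^{tz\zeta}e^{-tzL}\,dt,\qquad|e^{tz\zeta}|=e^{-(t/2)\sin\theta}.$$
By Theorem 1.5, $e^{-tzL}$ is a contraction on $L^p$. Integrating the absolute value of its Gaussian kernel shows that its norm on $L^1$ is at most $(\sin\theta)^{-d/2}$.

Suppose $F$ is continuous on $\Omega$, holomorphic inside, and $O(|\zeta|^{-2})$ at infinity. Cauchy's formula on $\partial\Omega$ gives
$$\|F(L)\|_{p\to p}\le C_F,\qquad\|F(L)\|_{1\to1}\le C_F^d,\tag{4.3}$$
with $C_F$ independent of $d$ and $\delta$. The same bounds hold for all positive multiples of $L$.

Taking $F(\zeta)=\zeta^me^{-\zeta}$, we get $\|L^mS_t\|_{p\to p}\le Ct^{-m}$. Moreover,
$$S_t-S_{4t}=S_t(I-S_{4t})-S_{4t}(I-S_t).$$
Sum over $t=4^j$, $j\ge0$, and use (4.1) to obtain
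$$\|L^mS_1f\|_p\le C\sum_{j\ge0}4^{-jm}2^{j\alpha}\delta^\alpha\|f\|_*\le C\delta^\alpha\|f\|_*.\tag{4.4}$$

*Step 2: a rapidly decreasing multiplier.* Put $s=\pi/(2\theta)$ and
$$b(\zeta)=(1+\zeta)^{-2}\exp\big(2^{-s}-(\zeta+\tfrac12)^s\big).$$
On $\Omega$ we have $\operatorname{Re}(\zeta+\frac12)^s\ge0$, so (4.3) applies to $b$. Also $b(0)=1$, and $0<b(\lambda)\le e^{1-\lambda^s}$ for $\lambda\ge0$. In the identity
$$\frac{1-b(\zeta)}\zeta=\frac1{1+\zeta}+\frac{(1+\zeta)^{-1}-b(\zeta)}\zeta$$
the first term gives the contraction $(I+L)^{-1}$, and (4.3) applies to the second. Hence, for smooth $g$,
$$\|(I-b(L))g\|_p\le C\min(\|g\|_p,\|Lg\|_p).\tag{4.5}$$

*Step 3: truncation.* Let $\mathbb B$ be the Euclidean unit ball and $\psi=(\mathbf 1_{\mathbb B}*\mathbf 1_{2\mathbb B})/\operatorname{vol}\mathbb B$. Then $0\le\psi\le1$, $\psi=1$ on $\mathbb B$, and $\psi(y)=0$ for $|y|\ge3$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\psi$ is the Fourier transform of a function with $L^1$ norm at most $2^{d/2}$. So the operator $V_R$ with symbol $\psi(y/R)$ has norm at most $2^{d/2}$ on $L^1(\mathbb T^d)$. Write
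$$Q_R=(I-V_R)b(L)=\sum_{j\ge0}(V_{2^{j+1}R}-V_{2^jR})\,b(L).$$

The $j$th term has norm at most $C^d$ on $L^1$, and at most $\exp(1-(2^jR)^{2s})$ on $L^2$. By the Riesz–Thorin theorem, and duality if $p>2$, its norm on $L^p$ is at most $C^d\exp(-c(2^jR)^{2s})$. Therefore
$$\|Q_R\|_{p\to p}\le\tfrac12\qquad\text{for }R\ge R_0=Cd^{1/(2s)}=Cd^{\theta/\pi}.$$

Put $W=V_{3R_0}b(L)$. Wherever the symbol of $Q_{3R_0}$ is nonzero, the symbols of $Q_{R_0}$ and $b(L)$ agree. It follows that
$$I-W=I-b(L)+Q_{3R_0}=\big(I+Q_{3R_0}(I-Q_{R_0})^{-1}\big)(I-b(L)).$$
The first factor on the right has norm at most 2. So (4.5) holds with $W$ in place of $b(L)$.

Finally, let $T=I-(I-W)^m$. Its symbol is real, even and supported in $|y|\le9R_0$, which gives the rank bound. Since all these operators commute, (4.1) and (4.4) yield
$$\|f-Tf\|_p\le C\|f-S_1f\|_p+C\|L^mS_1f\|_p\le C\delta^\alpha\|f\|_*.\qquad∎$$

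The next lemma gives the lower bounds for linear methods in both Theorems 1.3 and 1.4. The kernel need not be positive or symmetric.

**LEMMA 4.6.** *There are $\eta,c>0$, depending only on $p$ and $m$, with the following property. Let $0<\delta\le1$, $r\in\{2,\infty\}$ and $\kappa\in L^r(\mathbb T^d)$. If*
$$\|f-\kappa*f\|_p\le\eta N_\delta(f)\quad\text{for all nonnegative }f\in C^\infty(\mathbb T^d),\tag{4.7}$$
*then $\|\kappa\|_r^{r'}\ge(cd^{\theta/\pi}/\delta)^d$.*

*Proof.* Let $V$ be the density from Section 2. When $p=1$, interpret $V^{1/p'}$ as the indicator of $\{V>0\}$. The function
$$\chi(u)=\int V(y+u)^{1/p'}V(y)^{1/p}\,dy$$
takes values in $[0,1]$ and vanishes outside $(-\frac14,\frac14)^d$. Define the entire function
$$\Psi(\zeta)=\int_{(-1/4,1/4)^d}\kappa(u)\chi(u)e^{-\zeta|u|^2/\delta^2}\,du .$$
In the first two steps we show that (4.7) implies
$$|1-\Psi(\zeta)|\le C_0\eta|\zeta|^m\qquad\text{for }\zeta\in1+\Sigma,\tag{4.8}$$
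where $C_0$ depends only on $p$ and $m$.

*Step 1: complex Gaussians.* For $\xi>0$ and $\tau\in\mathbb R$ put
$$a=\xi(1+i\tau),\qquad b=\xi(p-1-i\tau),\qquad Z=(p\xi/\pi)^{d/2},$$
$$f(x)=Z^{1/p}e^{-a|x|^2},\qquad g(x)=Z^{1/p'}e^{-b|x|^2}.$$
Then $\|f\|_p=\|g\|_{p'}=1$ on $\mathbb R^d$, and $|f|^p$ is the centred Gaussian density with covariance $(2p\xi)^{-1}I$. Completing the square gives
$$\int f(x)g(x+u)\,dx=e^{-w|u|^2},\qquad w=\frac{ab}{a+b}=\frac\xi p\big(p-1+\tau^2+i(p-2)\tau\big).\tag{4.9}$$

If $p>1$, the maximum of $|\operatorname{Im}w|/\operatorname{Re}w$ is $|p-2|/(2\sqrt{p-1})=\tan\theta$. Thus $w$ takes all values in $\Sigma\setminus\{0\}$. In this case $|a|^2/\xi\le C\operatorname{Re}w$. If $p=1$, then $w$ takes all nonreal values with positive real part, and $|a|^2/\xi=|w|^2/\operatorname{Re}w$.

By continuity it suffices to prove (4.8) for those $\zeta\in1+\Sigma$ which have the form $\zeta=\delta^2w$. Put $\Lambda=|\zeta|/\delta\ge1$. Since $\operatorname{Re}\zeta\ge1$, in both cases
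$$|a|\le|a|^2/\xi\le C\Lambda^2.\tag{4.10}$$

*Step 2: transfer to the torus.* For $t\in\mathbb R^d$ let
$$f_t(y)=f(y+t)V(y)^{1/p},\qquad g_t(y)=g(y+t)V(y)^{1/p'}.$$
These functions vanish outside $(-\frac18,\frac18)^d$, so we may regard them as functions on $\mathbb T^d$. Put $J(t)=\int g_t\,(f_t-\kappa*f_t)$. By Fubini's theorem and (4.9),
$$\int_{\mathbb R^d}J(t)\,dt=1-\Psi(\zeta).\tag{4.11}$$

A single $f_t$ may oscillate quickly in one direction, so we test (4.7) on all its symmetric copies at once. As $\#\Gamma\le4^d$, there are distinct points $z_\sigma\in\{0,\frac14,\frac12,\frac34\}^d$ indexed by $\sigma\in\Gamma$. With independent symmetric signs $e_\sigma$ define
$$F=\sum_\sigma e_\sigma f_{\sigma t}(\cdot-z_\sigma),\qquad G=\sum_\sigma e_\sigma g_{\sigma t}(\cdot-z_\sigma).$$
The terms of each sum live on disjoint open cubes. Also $f_{\sigma t}=f_t\circ\sigma^{-1}$ and $g_{\sigma t}=g_t\circ\sigma^{-1}$. In particular, $\|G\|_{p'}=(\#\Gamma)^{1/p'}\|g_t\|_{p'}$.

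Apply Lemma 2.4 to $f_t$, with
$$\ell_i(y_i)=-a(y_i+t_i)^2+p^{-1}\ln v(y_i)+\text{const},$$
and to $|f_t|$, with the real parts of the $\ell_i$. Both $F$ and $|F|$ are smooth, and we obtain
$$N_\delta(F)+N_\delta(|F|)\le C|\zeta|^m(\#\Gamma)^{1/p}H(t),$$
where
$$H(t)^p=\int|f(y+t)|^pV(y)\Big(1+\frac1d\sum_{i,j}\big|\Lambda^{-j}\ell_i^{(j)}(y_i)\big|^q\Big)dy.$$

Under the probability measure $|f(y+t)|^pV(y)\,dy\,dt$, the vectors $x=y+t$ and $y$ are independent, with densities $|f|^p$ and $V$. The Gaussian part of $\ell_i$ contributes $-2ax_i$ to $\ell_i'$, contributes $-2a$ to $\ell_i''$, and contributes nothing to higher derivatives. By (4.10) these two terms have $L^q$ norms at most $C\Lambda$ and $C\Lambda^2$. The derivatives of $\ln v$ have bounded $L^q$ norms. Hence $\int H(t)^p\,dt\le C$.

Now use (4.7) for the nonnegative functions $|F|$, $|F|+\operatorname{Re}F$ and $|F|+\operatorname{Im}F$. This gives
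$$\|F-\kappa*F\|_p\le C\eta|\zeta|^m(\#\Gamma)^{1/p}H(t).$$
Pairing with $G$ and averaging over the signs removes the mixed terms, so
$$\Big|\frac1{\#\Gamma}\sum_\sigma J(\sigma t)\Big|\le C\eta|\zeta|^mH(t)\|g_t\|_{p'}.$$
The function $t\mapsto\|g_t\|_{p'}$ has norm 1 in $L^{p'}(\mathbb R^d)$. Integrating in $t$, and using Hölder's inequality and (4.11), we get (4.8).

*Step 3: harmonic measure.* Fix $\eta=2^{-m-1}/C_0$. Then $|\Psi(2)|\ge1/2$, and $|\Psi(\zeta)|\le2|\zeta|^m$ on $1+\Sigma$. Put $\rho=\pi\delta^2\|\kappa\|_r^{2r'/d}$. We must show that $\rho\ge cd^{2\theta/\pi}$.

For real $\zeta>0$, Hölder's inequality gives
$$|\Psi(\zeta)|\le(\rho/\zeta)^{d/(2r')}.$$
Taking $\zeta=2$ shows that $\rho\ge1/8$, which is enough if $\theta=0$.

Let $\theta>0$ and $\zeta_0=100\rho>2$. The function $\Psi(\zeta)/(2\zeta^m)$ has modulus at most 1 on $1+\Sigma$, at most $e^{-d}$ on $[\zeta_0,\infty)$, and at least $2^{-m-2}$ at $\zeta=2$. The map
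$$z=\Big(\frac{\zeta-1}{\zeta_0-1}\Big)^{\pi/\theta}$$
takes the interior of $1+\Sigma$, slit along $[\zeta_0,\infty)$, conformally onto $\mathbb C\setminus((-\infty,0]\cup[1,\infty))$.

The latter domain is the image of the strip $0<\operatorname{Re}x<1$ under $z=\sin^2(\pi x/2)$. So the harmonic measure of $[1,\infty)$ at $z\in(0,1)$ equals $\frac2\pi\arcsin\sqrt z$, which is at least $\frac2\pi\sqrt z$. The two-constants theorem at $\zeta=2$ therefore gives
$$\frac2\pi\,d\,(\zeta_0-1)^{-\pi/(2\theta)}\le(m+2)\ln2 .$$
Thus $\rho\ge cd^{2\theta/\pi}$. ∎

*Proof of Theorem 1.3.* For the upper bound use Lemma 4.2 with $\delta=Cd^{\theta/\pi}n^{-1/d}$ if this number is at most 1. Otherwise use the zero operator.

For the lower bound suppose that $T$ has rank at most $n$ and $\|f-Tf\|_p\le\varepsilon\|f\|_*$, where $0<\varepsilon\le1$. Let $S$ be the operator $S_1$ constructed with $\varepsilon^{1/\alpha}$ in place of $\delta$. Since $\|Sf\|_*\le2^m\|f\|_*$, (4.1) gives
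$$\|f-TSf\|_p\le C\varepsilon\|f\|_*.\tag{4.12}$$

Put $h=\varepsilon^{1/\alpha}/\sqrt d$. Differentiating the Gaussian kernels gives $N_h(Sf)\le C\|f\|_p$. By (1.6),
$$\|TSf\|_p\le\|Sf\|_p+\varepsilon\|Sf\|_*\le Cd^{\alpha/2}\|f\|_p .$$
Using an Auerbach basis of the range, we can write $TSf=\sum_{j\le n}(\int fg_j)f_j$ with $\|f_j\|_p\|g_j\|_{p'}\le Cd^{\alpha/2}$.

Average the conjugates of $TS$ by all translations of $\mathbb T^d$. The result is convolution with
$$\kappa(u)=\sum_j\int f_j(y+u)g_j(y)\,dy,\qquad\text{so}\qquad\|\kappa\|_\infty\le Cnd^{\alpha/2}.$$
The estimate (4.12) is preserved by this averaging. By (1.6), $\kappa$ satisfies (4.7) with $\delta=C\varepsilon^{1/\alpha}$, provided $\delta\le1$. If $\delta>1$, then $\varepsilon\ge c$. Otherwise Lemma 4.6 gives
$$Cnd^{\alpha/2}\ge(cd^{\theta/\pi}\varepsilon^{-1/\alpha})^d.$$
Taking $d$th roots, we obtain $\varepsilon\ge cd^{\alpha\theta/\pi}n^{-\alpha/d}$. ∎

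## 5. ε-Entropy and linear density estimation

In this section $p=1$, so $\theta=\pi/2$. Theorem 1.4 is contained in the next two lemmas.

**LEMMA 5.1.** *For $\mathcal F=\mathcal F_d$ or $\widetilde{\mathcal F}_d$ we have $\mathcal R_{\mathcal F}(n)\asymp n^{-\alpha/(2\alpha+d)}$. The upper bound is attained by an estimator with values in $\mathcal F$.*

*Proof.* We use Yatracos' minimum distance estimator ([20]; [6], Chapter 7). Given an $\varepsilon$-net of $\mathcal F$ consisting of $M$ densities, it selects one of them, and its risk is at most
$$3\varepsilon+C\sqrt{(1+\ln M)/n}.\tag{5.2}$$
Let $\varepsilon=Cn^{-\alpha/(2\alpha+d)}$ with $C$ large enough. We may assume $\varepsilon\le1$. By Corollary 2.3 there is such a net inside $\mathcal F$ with $\ln M\le n^{d/(2\alpha+d)}$. The upper bound follows.

For the lower bound take an even $k$ and the $N=k^d$ functions $\varphi_j$ on $\mathbb I^d$ from Section 2. Split the indices into $N/2$ pairs and put $a=k^{-\alpha}/(2C_1)\le1/2$. Choosing one index from each pair defines a density
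$$1-a+\frac{2a}N\sum_{j\text{ chosen}}\varphi_j ,$$
which belongs to $\widetilde{\mathcal F}_d$ by (2.5).

If two such densities $f,g$ differ in exactly one pair, then $\|f-g\|_1=4a/N$. With $\mu=\int v^2\ge1$ we also have
$$\int(\sqrt f-\sqrt g)^2\le\tfrac12\int(f-g)^2=4a^2\mu^d/N\le\mu^dk^{-2\alpha-d}.$$
Let $k$ be the least even integer with $k^{2\alpha+d}\ge4\mu^dn$, so that $k\le Cn^{1/(2\alpha+d)}$. The laws of the two samples then have total variation distance at most $1/2$.

We conclude by Assouad's argument. Averaged over all choices, the expected error of any estimator on the two cubes of one pair is at least $\frac12\cdot\frac{4a}N\cdot\frac12$. Summing over the pairs gives risk at least $a/2\ge cn^{-\alpha/(2\alpha+d)}$. ∎

**LEMMA 5.3.** *We have $\mathcal R^{\rm lin}_{\widetilde{\mathcal F}_d}(n)\asymp\min(1,d^{\alpha/2}n^{-\alpha/(2\alpha+d)})$.*

*Proof.* Let $\kappa$ be the kernel from Lemma 4.2. Then $\|\kappa\|_2^2\le(C\sqrt d/\delta)^d$. Bounding the $L^1$ norm of the random error by its $L^2$ norm, we see that the estimator $n^{-1}\sum_i\kappa(x-X_i)$ has risk at most
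$$C\delta^\alpha+n^{-1/2}(C\sqrt d/\delta)^{d/2}.$$
Take $\delta=C\sqrt d\,n^{-1/(2\alpha+d)}$ if this is at most 1, and use the estimator $\hat f=1$ otherwise. This proves the upper bound.

Conversely, let a linear estimator have maximal risk at most $\varepsilon$, where $0<\varepsilon\le1$. The class is translation invariant and the loss is convex. So averaging over translations and over permutations of the sample does not increase the maximal risk. We may therefore assume that
$$\hat f(x)=n^{-1}\sum_i\kappa(x-X_i),\qquad\kappa\in L^1(\mathbb T^d).$$
By Jensen's inequality, $\|f-\kappa*f\|_1\le\varepsilon$ on $\widetilde{\mathcal F}_d$. In particular, $\bar\kappa=\int\kappa$ satisfies $|\bar\kappa-1|\le\varepsilon$. If $f\ge0$ and $\|f\|_*\le1$, then $1-\int f+f\in\widetilde{\mathcal F}_d$. Consequently,
$$\|f-\kappa*f\|_1\le2\varepsilon\|f\|_*\qquad\text{for }f\ge0.\tag{5.4}$$

Next we use the risk at the uniform density to control the size of $\kappa$. Let $X_i,X_i'$ be independent uniform points. Put $D_i=\kappa(X_i)-\kappa(X_i')$ and $Q=(\sum_iD_i^2)^{1/2}$. Then $E|\sum_iD_i|\le2n\varepsilon$, and Khinchin's inequality gives $EQ\le\tau:=3n\varepsilon$.

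Let $Q_i$ be defined like $Q$ with the $i$th term omitted. It is independent of $D_i$, its mean is at most $\tau$, and $Q\ge\sum_iD_i^2/(|D_i|+Q_i)$. Apply Jensen's inequality first in $Q_i$, and then in $X_i'$ to the convex function $\phi(x)=x^2/(|x|+\tau)$. This gives
$$\int\phi(\kappa-\bar\kappa)\le E\phi(D_1)\le\tau/n=3\varepsilon .$$
It follows that $\kappa_0=\bar\kappa+(\kappa-\bar\kappa)\mathbf 1_{\{|\kappa-\bar\kappa|\le\tau\}}$ satisfies
$$\|\kappa-\kappa_0\|_1\le6\varepsilon,\qquad\|\kappa_0\|_2\le2+\varepsilon\sqrt{18n}.\tag{5.5}$$

By (5.4), (5.5) and (1.6), the kernel $\kappa_0$ satisfies (4.7) with $\delta=C\varepsilon^{1/\alpha}$. Either $\varepsilon\ge c$, or $\delta$ is so small that Lemma 4.6 gives
$$\|\kappa_0\|_2^2\ge(c\sqrt d/\delta)^d\ge16.$$
In the second case (5.5) implies $72n\varepsilon^2\ge(c\sqrt d\,\varepsilon^{-1/\alpha})^d$. Hence
$$\varepsilon\ge c\,d^{\alpha/2}\,d^{-\alpha^2/(2\alpha+d)}\,n^{-\alpha/(2\alpha+d)}.$$
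The factor $d^{-\alpha^2/(2\alpha+d)}$ is bounded below uniformly in $d$, which finishes the proof. ∎

**EXAMPLE 5.6.** Fix $M\ge1$ and let $\mathcal F$ be the set of densities on $\mathbb R^d$ with $\omega_{m,1}(f,t)\le Mt^\alpha$ and with mass at most $M\lambda^{-\gamma}$ outside $[-\lambda,\lambda]^d$, for all $t,\lambda>0$. Then $\mathcal F\subset MU_d$. If $\mathcal F$ is nonempty, Lemma 3.1 and (5.2) give
$$\mathcal R_{\mathcal F}(n)\le C_M\,n^{-1/(2+d/\alpha+d/\gamma)}\qquad\text{for all }n,d\in\mathbb N,$$
where $C_M$ depends only on $M,m,\alpha,\gamma$. This is the upper bound (4.18) of [9], now with a constant independent of the dimension. Thus $e^{O(d)}$ observations suffice for any fixed accuracy also when the support is unbounded.

## References

[1] Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., Providence 2000.

[2] P. Bizeul and B. Klartag, *Entropy and learning of Lipschitz functions under log-concave measures*, arXiv:2509.10355.

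[3] A. Carbonaro and O. Dragičević, *Functional calculus for generators of symmetric contraction semigroups*, Duke Math. J. 166 (2017), 937–974.

[4] A. De, P. M. Long and R. A. Servedio, *Density estimation for shift-invariant multidimensional distributions*, arXiv:1811.03744.

[5] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer, Berlin 1993.

[6] L. Devroye and G. Lugosi, *Combinatorial Methods in Density Estimation*, Springer, New York 2001.

[7] A. Eskenazis and P. Ivanisvili, *Polynomial inequalities on the Hamming cube*, Probab. Theory Related Fields 178 (2020), 235–287.

[8] W. Hebisch, G. Mauceri and S. Meda, *Holomorphy of spectral multipliers of the Ornstein–Uhlenbeck operator*, J. Funct. Anal. 210 (2004), 101–124.

[9] A. Kamont, *ε-Entropy and moduli of smoothness in $L^p$-spaces*, Studia Math. 102 (1992), 277–302.

[10] G. Kindler, R. O'Donnell, A. Rao and A. Wigderson, *Spherical cubes and rounding in high dimensions*, in: Proc. 49th IEEE Symposium on Foundations of Computer Science, 2008, 189–198.

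[11] A. N. Kolmogorov and V. M. Tikhomirov, *ε-Entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14 (2) (1959), 3–86 (in Russian).

[12] D. Krieg, *Uniform recovery of high-dimensional $C^r$-functions*, J. Complexity 50 (2019), 116–126.

[13] T. Kühn, W. Sickel and T. Ullrich, *Approximation numbers of Sobolev embeddings—sharp constants and tractability*, J. Complexity 30 (2014), 95–116.

[14] V. A. Liskevich and M. A. Perelmuter, *Analyticity of submarkovian semigroups*, Proc. Amer. Math. Soc. 123 (1995), 1097–1104.

[15] J. Matoušek, *On embedding expanders into $\ell_p$ spaces*, Israel J. Math. 102 (1997), 189–197.

[16] D. J. McDonald, *Minimax density estimation for growing dimension*, arXiv:1702.08895.

[17] M. Mendel and A. Naor, *Nonlinear spectral calculus and super-expanders*, Publ. Math. IHES 119 (2014), 1–95.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge Univ. Press, New York 2014.

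[19] F. B. Weissler, *Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup*, J. Funct. Anal. 32 (1979), 102–121.

[20] Y. G. Yatracos, *Rates of convergence of minimum distance estimators and Kolmogorov's entropy*, Ann. Statist. 13 (1985), 768–774.
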